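# Greedy bases and their sets of anisotropies

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $d\ge2$, $1<p<\infty$, $p\ne2$. Tensor product wavelet bases for $L_p(\mathbb T^d)$ can give the optimal rate of $m$-term approximation on Hölder classes of every anisotropy, but they are not greedy. We ask for which anisotropies a single greedy basis can give the optimal rate. We prove that the sets which occur are exactly the finite and countable ones. More generally, for $0\le s\le d-1$, the sets which occur for unconditional bases with greedy Lebesgue constants $O((\log m)^{s|1/2-1/p|})$ are exactly the countable unions of compact sets that are $s$-homogeneous in the sense of Assouad. We also prove that a univariate basis whose $d$th tensor power is greedy cannot give the rate $m^{-r}\exp(o((\log m)^{1-1/d}))$ on the Hölder class of order $r$. Here $o$ cannot be replaced by $O$.

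## 1. Introduction

This paper compares two desirable properties of a multivariate basis: being greedy, and being suitable for classes of different anisotropy. We first recall what is known about each.

All functions are real, $\mathbb T=\mathbb R/\mathbb Z$, and logarithms are to base 2. We write
$$\kappa:=|1/2-1/p|,\qquad h(p,d):=(d-1)\kappa .$$
The signs $\ll$ and $\asymp$ allow constants that depend on the fixed parameters and on the basis.

Let $\Phi=\{\phi_k\}$ be a normalized basis for $L_p(\mathbb T^d)$, and let $\sigma_m(f,\Phi)_p$ be the error of best $m$-term approximation of $f$. For a class of functions we take the supremum over the class. The basis is *greedy* if keeping the $m$ largest coefficients always gives an error $\ll\sigma_m(f,\Phi)_p$. Set
$$\mu(m,\Phi):=\sup_{1\le|A|=|B|\le m}\Big\|\sum_{k\in A}\phi_k\Big\|_p\Big/\Big\|\sum_{k\in B}\phi_k\Big\|_p .$$
By [KT], $\Phi$ is greedy if and only if it is unconditional and $\mu$ is bounded. For any unconditional basis, $\mu(m,\Phi)$ has the order of the Lebesgue constant, the largest ratio of the greedy error to the best error during the first $m$ steps (see [W1]).

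Our starting point is a result of Kerkyacharian, Picard and Temlyakov on the tensor power $\Psi^d$ of a univariate basis.

**Theorem A** ([KPT]). *Let $1<p<\infty$. Every greedy basis $\Psi$ for $L_p(\mathbb T)$ satisfies $\mu(m,\Psi^d)\ll(\log m)^{h(p,d)}$, $m\ge2$.*

For the Haar basis this is due to Wojtaszczyk [W1], and in that case it is sharp. On the other hand, Kamont [K] constructed a general Haar system all of whose tensor powers are greedy. Tensor powers of greedy bases were later studied for the Chebyshev greedy algorithm in [DGHKT].

The motivation given in [KPT] for tensor products is their universality for anisotropic classes. For $\mathbf r\in(0,\infty)^d$ let $H^{\mathbf r}_q$ consist of the functions with
$$\|f\|_q\le1,\qquad \|\Delta^{l_i}_{t,i}f\|_q\le t^{r_i},\quad 0<t\le1,\quad i=1,\dots,d.$$
Here $\Delta^{l_i}_{t,i}$ is the difference of order $l_i:=\lfloor r_i\rfloor+1$ and step $t$ in $x_i$. Put
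$$g(\mathbf r):=\Big(\sum_i 1/r_i\Big)^{-1},\qquad \mathbf a(\mathbf r):=\big(g(\mathbf r)/r_1,\dots,g(\mathbf r)/r_d\big).$$
The *anisotropy* $\mathbf a(\mathbf r)$ ranges over the open simplex $\Sigma:=\{\mathbf a:\ a_i>0,\ \sum a_i=1\}$. By the optimal rate we mean $m^{-g(\mathbf r)}$, the order of the Kolmogorov widths of $H^{\mathbf r}_\infty$ in $L_p$.

**Definition 1.** The *set of anisotropies* of a basis $\Phi$ is
$$\mathcal A(\Phi):=\Big\{\mathbf a(\mathbf r):\ \sup_{m\ge1} m^{g(\mathbf r)}\sigma_m(H^{\mathbf r}_\infty,\Phi)_p<\infty\Big\}.$$

No uniformity in $\mathbf r$ is required. Temlyakov [T] proved that a tensor product basis of wavelet type has $\mathcal A(\Phi)=\Sigma$. Later work on such bases, and a comparison with wavelets adapted to one prescribed anisotropy, can be found in [SUV]. To our knowledge it has not been asked which sets $\mathcal A(\Phi)$ are possible for greedy bases. The answer is as follows.

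**Theorem 1.** *Let $d\ge2$, $1<p<\infty$, $p\ne2$. A set $E\subset\Sigma$ equals $\mathcal A(\Phi)$ for some greedy basis $\Phi$ for $L_p(\mathbb T^d)$ if and only if $E$ is at most countable.*

Thus one greedy basis can serve all rational anisotropies, but none can serve an arc or a Cantor set. Theorem 1 is the case $s=0$ of our main result.

**Definition 2.** A set is *$s$-homogeneous* with constant $B\geq1$ if, for all $\delta>0$ and $t\ge1$, each of its subsets with pairwise distances in $[\delta,t\delta]$ has at most $Bt^s$ points.

The infimum of such $s$ is the Assouad dimension (see [F]). The $0$-homogeneous sets are the finite sets.

**Theorem 2.** *Let $d\ge2$, $1<p<\infty$, $p\ne2$, and $0\le s\le d-1$. For $E\subset\Sigma$ the following are equivalent.*

(i) *$E=\mathcal A(\Phi)$ for a normalized unconditional basis $\Phi$ for $L_p(\mathbb T^d)$ with $\mu(m,\Phi)\ll(\log m)^{s\kappa}$, $m\geq2$.*

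(ii) *$E$ is a countable union of compact $s$-homogeneous sets.*

*Under* (ii), *$\Phi$ can be chosen as an orthogonal system of trigonometric polynomials which, up to normalization, does not depend on $p$. It satisfies $\sigma_m(H^{\mathbf r}_p,\Phi)_p\ll m^{-g(\mathbf r)}$ whenever $\mathbf a(\mathbf r)\in E$.*

No product structure is assumed in (i). Theorem 2 identifies the number $d-1$ in $h(p,d)$ with the dimension of $\Sigma$.

Our last result returns to tensor powers. It shows what must be given up to obtain greedy tensor powers, as in Kamont's example.

**Theorem 3.** *Let $d\ge2$, $1<p<\infty$, $p\neq2$.*

(a) *Let $\Psi$ be a normalized unconditional basis for $L_p(\mathbb T)$. Suppose that $\sigma_m(H^r_\infty,\Psi)_p\le m^{-r}2^{\omega(m)}$ for all $m$, with some $r>0$ and some nondecreasing $\omega\ge1$. Then*
$$\mu(m^d,\Psi^d)\gg\big((\log m)^{d-1}/\omega(m)^d\big)^{\kappa}.$$
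*In particular, if $\Psi^d$ is greedy, then $\omega(m)\gg(\log m)^{1-1/d}$.*

(b) *For every $\varepsilon>0$ there is a basis $\Psi$ for $L_p(\mathbb T)$ such that $\Psi^d$ is greedy and, for every $r>0$,*
$$\sigma_m(H^r_p,\Psi)_p\ll m^{-r}\,2^{\varepsilon r(\log m)^{1-1/d}}.$$

Taking $\omega$ constant in (a), we see that Theorem A is sharp for every greedy basis that gives the optimal rate on one Hölder class.

Section 2 proves (i)$\Rightarrow$(ii) in Theorem 2. Section 3 describes a family of bases, which is used for the converse in Section 4. Theorem 3 is proved in Section 5.

## 2. Proof of Theorem 2: necessity

We collect the known results that will be used. Let $1<p<\infty$, and let $\Phi$ be a normalized unconditional basis for $L_p$. Its biorthogonal system $\{\phi_k^*\}$ is a seminormalized unconditional basis for $L_{p'}$, and
$$\sum_k|\langle f,\phi_k^*\rangle\langle\phi_k,v\rangle|\ll\|f\|_p\|v\|_{p'}.\tag{2.1}$$
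If the expansions of the functions $f_i$ involve disjoint sets of indices, then (see [LT])
$$\Big(\sum\|f_i\|_p^{\max(2,p)}\Big)^{1/\max(2,p)}\le\Big\|\Big(\sum f_i^2\Big)^{1/2}\Big\|_p\asymp\Big\|\sum f_i\Big\|_p\ll\Big(\sum\|f_i\|_p^{\min(2,p)}\Big)^{1/\min(2,p)}.\tag{2.2}$$
Some subsequence of $\Phi$ is equivalent to the unit vector basis of $\ell_p$ (see [KP] and [KPT, Section 2]). Hence
$$|A|^{1/p}/\mu(m,\Phi)\ll\Big\|\sum_{k\in A}\phi_k\Big\|_p\ll\mu(m,\Phi)|A|^{1/p},\qquad |A|\le m.\tag{2.3}$$

Let $\{1,h_I\}$ be the orthonormal Haar system and $\{1,w_I\}$ the orthonormal periodic Meyer wavelet system, both indexed by dyadic intervals. If $|I|=2^{-j}$, we say that $I$, $h_I$ and $w_I$ have *level* $j$. The constant has level 0. We use three standard facts (see [M], [W2]):

- A wavelet $w_I$ of level $j$ has its frequencies in $2^j/3\le|k|\le2^{j+2}/3$.
- We have $\sum_{|I|=2^{-j}}|w_I(x)|\ll2^{j/2}$.
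- The map $1\mapsto1$, $h_I\mapsto w_I$ extends to an isomorphism of every $L_p(\mathbb T)$, $1<p<\infty$.

The $d$th tensor power $U$ of this map is unitary on $L_2$. By Fubini's theorem it is an isomorphism of $L_p(\mathbb T^d)$.

The *scale* of a dyadic rectangle, or of a product of Haar functions or wavelets, is the vector $\mathbf j\in\mathbb Z_+^d$ of its levels. For $\mathbf x\in[0,\infty)^d$ put $|\mathbf x|:=\sum x_i$. Distances in $\mathbb R^d$ are taken in the maximum norm $\|\cdot\|$. Let $\mathcal D_{\mathbf j}$ be the set of the $2^{|\mathbf j|}$ rectangles of scale $\mathbf j$. For $R=\prod I_i$ put $h_R:=\bigotimes h_{I_i}$ and
$$u_R:=|R|^{1/2-1/p}Uh_R,\qquad u_R^*:=|R|^{1/p-1/2}Uh_R .$$
The system $\{u_R\}_{R\in\mathcal D_{\mathbf j}}$ is equivalent to the unit vector basis of $\ell_p$, uniformly in $\mathbf j$. The same holds for $\{u_R^*\}$ and $\ell_{p'}$. For a finite set $\Lambda$ of rectangles, (2.2) for the Haar system gives
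$$\Big\|\sum_{R\in\Lambda}u_R\Big\|_p\asymp S_p(\Lambda):=\Big\|\Big(\sum_{R\in\Lambda}|R|^{-2/p}\mathbf 1_R\Big)^{1/2}\Big\|_p .\tag{2.4}$$

For the rest of this section $p\ne2$. Put
$$\xi_{kR}:=\langle u_R,\phi_k^*\rangle,\qquad \zeta_{kR}:=\langle\phi_k,u_R^*\rangle .$$
These numbers are bounded. Applying (2.1) to $\Phi$ and to the wavelets, we get
$$\sup_R\sum_k|\xi_{kR}\zeta_{kR}|\ll1,\qquad\sup_k\sum_R|\xi_{kR}\zeta_{kR}|\ll1.\tag{2.5}$$

Let $L\in\mathbb N$. We call a scale $\mathbf j$ *$L$-good* if, with $N:=2^{|\mathbf j|}$,
$$\sigma_{LN}\Big(\sum_{R\in\mathcal D_{\mathbf j}}\epsilon_Ru_R,\Phi\Big)_p\le c_0N^{1/p}\quad\text{for all signs }\epsilon_R=\pm1 .$$
The small constant $c_0=c_0(\Phi)>0$ is fixed in the next proof.

Testing $m$-term approximation on the vertices of a cube goes back to Kashin [Ka]. Comparing two bases through large matrix entries is a method from the theory of uniqueness of unconditional bases (see, for instance, [CKT]).

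**Lemma 2.1.** *There is $\eta=\eta(\Phi,L)>0$ with the following property. If $\mathbf j$ is $L$-good, then at least $\eta2^{|\mathbf j|}$ rectangles $R\in\mathcal D_{\mathbf j}$ have an index $k(R)$ with $|\xi_{k(R),R}\,\zeta_{k(R),R}|\ge\eta$.*

*Proof.* Here $R$ runs over $\mathcal D_{\mathbf j}$, and $\mathbb E$ is the average over all signs.

I. We first replace the approximating sets, which depend on the signs, by a single set. Let
$$f_\epsilon:=\sum_R\epsilon_Ru_R,\qquad f^*_\epsilon:=\sum_R\epsilon_Ru_R^*,\qquad X_k:=\Big(\sum_R\epsilon_R\xi_{kR}\Big)\Big(\sum_R\epsilon_R\zeta_{kR}\Big).$$
Then $\sum_kX_k=\langle f_\epsilon,f_\epsilon^*\rangle=N$. Take an approximant $P_\epsilon$ to $f_\epsilon$ with error at most $2c_0N^{1/p}$ and index set $A_\epsilon$, $|A_\epsilon|\le LN$. Apply (2.1) to $f_\epsilon-P_\epsilon$ and $f_\epsilon^*$. For small $c_0$ this gives
$$\sum_{k\notin A_\epsilon}|X_k|\le N/2 .$$

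Let $\gamma_k:=(\sum_R\xi_{kR}^2)^{1/2}(\sum_R\zeta_{kR}^2)^{1/2}$. The Cauchy–Schwarz and Khintchine inequalities give $\mathbb EX_k^2\le3\gamma_k^2$. With an independent copy $\epsilon'$ of the signs, Khintchine's inequality and (2.1) give
$$\sum_k\gamma_k\ll\mathbb E\sum_k|\langle f_\epsilon,\phi_k^*\rangle\langle\phi_k,f^*_{\epsilon'}\rangle|\ll N .$$
Set $A:=\{k:\gamma_k>\delta\}$. Then $|A|\ll N/\delta$, and
$$\mathbb E\sum_{k\in A_\epsilon\setminus A}|X_k|\le(LN)^{1/2}\Big(3\delta\sum_k\gamma_k\Big)^{1/2}\le N/4$$
for a suitable $\delta=\delta(\Phi,L)$. From now on constants may depend on $L$. We have obtained
$$|A|\ll N,\qquad\sum_{k\in A}\sum_R\xi_{kR}\zeta_{kR}=\mathbb E\sum_{k\in A}X_k\ge N/4.\tag{2.6}$$

II. We now show that small entries cannot account for (2.6). Let $p>2$. Since $\|\phi_k^*\|_{p'}\ll1$, we have $\sum_R|\xi_{kR}|^{p'}\ll1$ for each $k$. Put $A(R):=\{k\in A:|\xi_{kR}|<\tau\}$. By (2.2),
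$$\Big|\sum_{k\in A(R)}\xi_{kR}\zeta_{kR}\Big|=\Big|\Big\langle\sum_{k\in A(R)}\xi_{kR}\phi_k,u_R^*\Big\rangle\Big|\ll\Big(\tau^{2-p'}\sum_{k\in A}|\xi_{kR}|^{p'}\Big)^{1/2}.$$
The sum of these quantities over $R$ is $\ll N^{1/2}(\tau^{2-p'}|A|)^{1/2}$. As $p'<2$, it is at most $N/8$ for a small fixed $\tau$.

Hence the pairs $(k,R)$ with $k\in A$ and $|\xi_{kR}|\ge\tau$ contribute at least $N/8$ to (2.6). There are $\ll\tau^{-p'}|A|\ll N$ such pairs. For small $\eta$, those with $|\xi_{kR}\zeta_{kR}|\ge\eta$ therefore contribute at least $N/16$. By (2.5) they involve $\gg N$ different rectangles. It remains to decrease $\eta$ if necessary.

For $p<2$ we repeat part II in $L_{p'}$, interchanging $\phi_k$ with $\phi_k^*$, $u_R$ with $u_R^*$, and $\xi$ with $\zeta$. $\square$

The next bound does not depend on $n$. This is the reason why the Assouad dimension appears.

**Lemma 2.2.** *Let $J$ be a nonempty set of $L$-good scales with a common value $|\mathbf j|=n$ and with diameter at most $t$, where $t\ge1$. Then*
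$$\mu(4^{dt},\Phi)\ge c(\Phi,L)|J|^{\kappa}.$$

*Proof.* Let $\mathbf i$ be the coordinatewise minimum of $J$, so that $n-|\mathbf i|\le dt$. Lemma 2.1 supplies at least $\eta|J|2^n$ rectangles with scales in $J$. Some $R_0\in\mathcal D_{\mathbf i}$ contains at least $\eta|J|2^n|R_0|$ of them.

By (2.5), the map $R\mapsto k(R)$ has bounded multiplicity. It is therefore injective on a set $\Lambda$ of these subrectangles of $R_0$ with
$$|J|2^n|R_0|\ll m:=|\Lambda|\le|J|2^{dt}\le4^{dt}.$$
In the last step we used $|J|\le(t+1)^d$.

We apply the usual diagonal argument (see [LT, Section 1.c of Volume I]). The operators $M_\epsilon f:=\sum_{R\in\Lambda}\epsilon_R\langle f,u_R^*\rangle u_R$ are uniformly bounded, and
$$\mathbb E\,M_\epsilon\Big(\sum_{R\in\Lambda}\epsilon_R\phi_{k(R)}\Big)=\sum_{R\in\Lambda}\zeta_{k(R),R}\,u_R .$$
Since $|\zeta_{k(R),R}|\gg1$, we get $\|\sum_\Lambda u_R\|_p\ll\|\sum_\Lambda\phi_{k(R)}\|_p$. Interchanging the two bases gives the reverse inequality. Thus (2.4) yields
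$$\Big\|\sum_{R\in\Lambda}\phi_{k(R)}\Big\|_p^p\asymp2^n\int_{R_0}F^{p/2},\qquad F:=\sum_{R\in\Lambda}\mathbf 1_R .$$

The mean of $F$ on $R_0$ is $\bar F=m2^{-n}/|R_0|\gg|J|$. By Jensen's inequality, the right side is at least $m\bar F^{p/2-1}$ for $p>2$, and at most $m\bar F^{p/2-1}$ for $p<2$. In both cases (2.3) gives the assertion. $\square$

*Proof of* (i)$\Rightarrow$(ii). For $\mathbf a\in\Sigma$ and $n\in\mathbb N$, round the coordinates of $n\mathbf a$ up or down to obtain a scale $\mathbf j(n,\mathbf a)$ with
$$|\mathbf j(n,\mathbf a)|=n,\qquad\|\mathbf j(n,\mathbf a)-n\mathbf a\|<1 .$$
Let $Z_L$ be the set of $\mathbf a$ for which $\mathbf j(n,\mathbf a)$ is $L$-good for every $n$. We claim that
$$\mathcal A(\Phi)\subset\bigcup_LZ_L.\tag{2.7}$$

Let $\Phi$ give the optimal rate on $H^{\mathbf r}_\infty$, and let $\mathbf j=\mathbf j(n,\mathbf a(\mathbf r))$, $N=2^n$. The function $f_\epsilon$ has degree at most $2^{j_i+1}$ in $x_i$, and $\|f_\epsilon\|_\infty\ll N^{1/p}$. Also $2^{j_ir_i}\asymp N^{g(\mathbf r)}$. By Bernstein's inequality, $cN^{-g(\mathbf r)-1/p}f_\epsilon\in H^{\mathbf r}_\infty$ with $c>0$ independent of $n$ and of the signs. Hence $\sigma_{LN}(f_\epsilon,\Phi)_p\ll L^{-g(\mathbf r)}N^{1/p}$, and a large $L$ gives (2.7).

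Let $Y\subset Z_L$ have pairwise distances in $[\delta,t\delta]$. We may assume $\delta\le1$. For $n:=\lceil3/\delta\rceil$ the scales $\mathbf j(n,\mathbf a)$, $\mathbf a\in Y$, are distinct and form a set of diameter at most $6t$. Lemma 2.2 gives
$$|Y|^\kappa\ll\mu(4^{6dt},\Phi).\tag{2.8}$$
Under (i) the right side is $\ll t^{s\kappa}$. So $Z_L$ is $s$-homogeneous, and so is its closure.

It remains to write $\mathcal A(\Phi)$ as a countable union of compact sets, which we then intersect with the closures of the $Z_L$. Cover $(0,\infty)^d$ by countably many compact sets $P$, on each of which the orders $l_i$ are constant. It suffices to show that, for each $C\in\mathbb N$, the set
$$\{\mathbf r\in P:\ \sigma_m(H^{\mathbf r}_\infty,\Phi)_p\le Cm^{-g(\mathbf r)}\text{ for all }m\}$$
is closed.

Let points $\mathbf r^\nu$ of this set converge to $\mathbf r$, and let $f\in H^{\mathbf r}_\infty$ be a trigonometric polynomial. We have $\|\Delta^{l_i}_{t,i}f\|_\infty=O(t^{l_i})$ and $r_i<l_i$. Hence $\lambda_\nu f\in H^{\mathbf r^\nu}_\infty$ for some $\lambda_\nu\to1$, and so $\sigma_m(f,\Phi)_p\le Cm^{-g(\mathbf r)}$. Fejér means preserve $H^{\mathbf r}_\infty$ and converge in $L_p$, so this bound extends to the whole class. $\square$

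*Remark 2.1.* Relations (2.7) and (2.8) hold for every normalized unconditional basis. If $\mathcal A(\Phi)$ has positive $(d-1)$-dimensional measure, then some $Z_L$ contains $\gg t^{d-1}$ points at mutual distances at least $1/t$, for every $t\ge1$. Hence $\mu(m,\Phi)\gg(\log m)^{h(p,d)}$ for all $m$.

## 3. A family of unconditional bases

We shall change the Haar basis inside finite blocks so that each block behaves as if it lived at its finest scale. The functions used are general Haar functions with unbalanced splittings. The use of general Haar functions to obtain greedy tensor products is due to Kamont [K].

A univariate *cell* is a dyadic interval $I$ together with a finite partition $\mathcal P$ of $I$ into at least two dyadic intervals. Its *space* consists of the functions that vanish outside $I$, are constant on the members of $\mathcal P$, and have mean zero. For $I=[0,1)$ we drop the last condition. This space is spanned by the $h_{I'}$ such that $I'\subset I$ strictly contains a member of $\mathcal P$, together with the constant if $I=[0,1)$.

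We choose an orthonormal basis for it. If $I=[0,1)$, take $\chi_J:=|J|^{-1/2}\mathbf 1_J$, $J\in\mathcal P$. Otherwise, for each $J\in\mathcal P$ except the leftmost, let $J^-$ be the part of $I$ to the left of $J$, and take
$$\chi_J:=\Big(\frac{|J||J^-|}{|J|+|J^-|}\Big)^{1/2}\Big(\frac{\mathbf 1_J}{|J|}-\frac{\mathbf 1_{J^-}}{|J^-|}\Big).$$
Since $J$ is dyadic, $|J^-|\ge|J|$. Therefore
$$|\chi_J|\le|J|^{1/2}\big(\mathbf 1_J/|J|+2\cdot\mathbf 1_{J^-\cup J}/|J^-\cup J|\big).$$

A $d$-variate cell is a product of univariate cells. Its space has the orthonormal basis $\chi_R:=\bigotimes\chi_{J_i}$, and we call $R=\prod J_i$ the *label* of $\chi_R$. The labels of one cell are disjoint. If $M$ is the strong maximal operator, the preceding bound gives
$$\|\chi_R\|_1\le3^d|R|^{1/2},\qquad|\langle f,\chi_R\rangle|\le3^d|R|^{1/2}Mf(x),\quad x\in R.\tag{3.1}$$

We use the Fefferman–Stein inequality [FS], applied in each variable:
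$$\Big\|\Big(\sum(Mf_i)^2\Big)^{1/2}\Big\|_p\ll\Big\|\Big(\sum f_i^2\Big)^{1/2}\Big\|_p,\qquad1<p<\infty.\tag{3.2}$$

Call a family of cells *complete* if each $d$-variate Haar function lies in the space of exactly one of them. The labels of a complete family are distinct. Indeed, the cell with label $R$ contains $h_{\hat R}$, where $\hat R$ is the product of the dyadic parents of the sides of $R$.

**Lemma 3.1.** *Let $1<p<\infty$. For a complete family of cells, the functions $\phi_R:=U\chi_R/\|U\chi_R\|_p$ form an unconditional basis for $L_p(\mathbb T^d)$. For every finite set $\Lambda$ of labels, $\|\sum_{R\in\Lambda}\phi_R\|_p\asymp S_p(\Lambda)$.*

*Proof.* For a finite sum $f=\sum c_R\chi_R$ put $Sf:=(\sum c_R^2|R|^{-1}\mathbf 1_R)^{1/2}$. Let $f_C$ be the part of $f$ belonging to the cell $C$. By (3.1), $(Sf)^2\le9^d\sum_C(Mf_C)^2$. The $f_C$ are disjoint blocks of the Haar basis, so (3.2) and (2.2) give $\|Sf\|_p\ll\|f\|_p$.

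The same holds for $p'$, finite sums are dense, and $|\langle f,v\rangle|\le\int Sf\,Sv$. Hence $\|f\|_p\asymp\|Sf\|_p$. In particular, $\|\chi_R\|_p\asymp|R|^{1/p-1/2}$. Both assertions follow, since $U$ is an isomorphism. $\square$

**Lemma 3.2.** *Let $1<p<\infty$, $p\neq2$. Let $\Lambda$ be a set of $m$ dyadic rectangles such that*
$$\sum_{R'\in\Lambda,\ |R'|=|R|}|R\cap R'|\le K|R|,\qquad R\in\Lambda.\tag{3.3}$$
*Then $m^{1/p}\le S_p(\Lambda)\ll K^\kappa m^{1/p}$ for $p>2$, and $K^{-\kappa}m^{1/p}\ll S_p(\Lambda)\le m^{1/p}$ for $p<2$.*

*Proof.* The two bounds without $K$ follow by comparing the $\ell_2$ and $\ell_p$ norms pointwise. Since $m\le S_p(\Lambda)S_{p'}(\Lambda)$, only the upper bound for $p>2$ needs proof.

We pass to large subsets of the rectangles, as in Frazier and Jawerth [FJ]. Let $E_R$ be the set of points of $R$ covered by at most $2K$ rectangles of $\Lambda$ of volume $|R|$. By (3.3), $|E_R|\ge|R|/2$, so $\mathbf 1_R\le2M\mathbf 1_{E_R}$. Put
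$$y_n:=\frac1{2K}\sum_{R\in\Lambda,\ |R|=2^{-n}}\mathbf 1_{E_R},\qquad Y:=\sum_n2^ny_n .$$
Then $y_n\le\min(1,2^{-n}Y)$. As $p>2$, summing two geometric series gives $\sum_n2^{2n/p}y_n\ll Y^{2/p}$. By (3.2),
$$S_p(\Lambda)^p\ll\int\Big(K\sum_n2^{2n/p}y_n\Big)^{p/2}\ll K^{p/2}\int Y\le K^{p/2-1}m.\qquad\square$$

Consequently, if (3.3) holds for all sets of at most $m$ labels, then the basis of Lemma 3.1 has $\mu(m,\Phi)\ll K^\kappa$.

## 4. Proof of Theorem 2: sufficiency

Consider a partition of $[0,\infty)^d$ into bounded boxes $Q=\prod[v_i,b_i)$ with integer vertices. Write $\mathbf b(Q):=(b_1,\dots,b_d)$ for the top corner. To $Q$ we attach all products of cells $(I_i,\mathcal P_i)$ in which $I_i$ has level $v_i$ and all members of $\mathcal P_i$ have level $b_i$.

The spaces of these cells together are spanned by the Haar functions with scales in $Q$. Their labels have scale $\mathbf b(Q)$, so there are at most $2^{|\mathbf b(Q)|}$ of them. Thus every such partition gives a complete family of cells, and hence an orthogonal basis of trigonometric polynomials. We construct a partition, independent of $p$, whose boxes stay bounded exactly in the directions of $E$.

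I. *A Whitney decomposition.* Let $E=\bigcup_{k\ge1}E_k$, where $E_k$ is nonempty, compact and $s$-homogeneous with constant $B_k$. Let $\ell_0\ge4$ be a power of two, to be chosen depending only on $d$. Put
$$\Gamma_k:=\{\tau\mathbf a:\tau\ge0,\ \mathbf a\in E_k\},\qquad C_k:=\ell_02^{B_1+\dots+B_k},$$
$$\rho(\mathbf x):=\min_k\Big(C_k+\frac{\operatorname{dist}(\mathbf x,\Gamma_k)}{4d}\Big).$$
The function $\rho$ is Lipschitz with constant $1/(4d)$.

Partition $[0,\infty)^d$ into the maximal dyadic cubes $Q$ whose side satisfies $\ell(Q)\le\inf_Q\rho$. Then $\ell(Q)\ge\ell_0$. By maximality, $\ell(Q)\le\rho<3\ell(Q)$ on the closure of $Q$. Hence the sides of touching cubes differ by a factor of at most 2.

For $n\ge0$, a side $\ell$, and a ball $V$ of radius $t\ge\ell$, we claim that
$$\#\{Q:\ \ell(Q)=\ell,\ \mathbf b(Q)\in V,\ \big||\mathbf b(Q)|-n\big|\le\ell\}\le C(d)\,(t/\ell)^s\log\ell .\tag{4.1}$$
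For such a cube there are $k$ with $C_k<3\ell$ and a point $\tau\mathbf a$, $\mathbf a\in E_k$, within $12d\ell$ of $\mathbf b(Q)$. Then $|\tau-n|\le C(d)\ell$, so $\mathbf b(Q)$ is within $C(d)\ell$ of $n\mathbf a$. For fixed $k$, homogeneity shows that the points $n\mathbf a$ arising in this way are covered by $C(d)B_k(t/\ell)^s$ balls of radius $\ell$. The corners lie in $\ell\mathbb Z^d$, and $\sum_{k:\,C_k<3\ell}B_k\le\log\ell$. This proves (4.1).

If $E$ is empty, we take $\rho(\mathbf x):=\ell_0+\|\mathbf x\|/(4d)$ instead. There are then at most $C(d)$ cubes of each size, so (4.1) still holds.

II. *The bound for $\mu$ when $s>0$.* We use the cubes as they are. A ball of radius $t\ge1$ contains $\ll t^s$ corners with a given value of $|\mathbf b|$. For cubes of side at most $t$ this follows by summing (4.1) over dyadic $\ell$. Only boundedly many larger cubes can touch the ball.

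Let $\Lambda$ consist of at most $m$ labels, $m\geq2$, and let $R\in\Lambda$ have scale $\mathbf b$. Each scale contributes at most $|R|$ to the sum in (3.3). If $R'$ has scale $\mathbf b'$ and $|\mathbf b'|=|\mathbf b|$, then
$$|R\cap R'|\le2^{-\|\mathbf b-\mathbf b'\|}|R| .$$
So the rectangles with $\|\mathbf b-\mathbf b'\|>\log m$ contribute at most $|R|$ altogether. Thus (3.3) holds with $K\ll(\log m)^s$, and $\mu(m,\Phi)\ll(\log m)^{s\kappa}$.

III. *The bound for $\mu$ when $s=0$.* Now the sum over $\ell$ diverges, and we move the corners apart.

Consider the half-open top and bottom faces of the cubes that lie in hyperplanes $x_d=\mathrm{const}>0$. Two such faces are nested or disjoint. Call the maximal ones *interfaces*. Every such face of a cube $Q$ lies in exactly one interface $F$, and $\ell(F)\in\{\ell(Q),2\ell(Q)\}$. In particular, at most $2^{d-1}$ cubes have their top face in $F$.

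We raise each interface $F$ in the direction $x_d$ by an integer $\theta(F)\in[1,\ell(F)/4]$. A cube $Q$ becomes a box $Q^*$ with sides between $\ell(Q)/2$ and $3\ell(Q)/2$. On each line parallel to the $x_d$-axis, consecutive intervals remain consecutive. So the boxes $Q^*$ again form a partition. If the top face of $Q$ lies in $F$, then
$$|\mathbf b(Q^*)|=|\mathbf b(Q)|+\theta(F).$$

We choose $\theta(F)$ first for the interfaces of side $\ell_0$, one after another, then for those of side $2\ell_0$, and so on. We require the values $|\mathbf b(Q^*)|$ created at $F$ to differ from all values created earlier.

To see that this is possible, let $\ell(F)=\ell$. An earlier cube that could cause a coincidence has side $\ell'\le\ell$, and its $|\mathbf b|$ lies in a fixed interval of length $C(d)\ell$. Letting $t\to\infty$ in (4.1), we find that the number of such cubes is at most
$$C(d)\,\ell\sum_{\ell'\ge\ell_0\text{ dyadic}}\frac{\log\ell'}{\ell'} .$$
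Each of them forbids at most $2^{d-1}$ values of $\theta(F)$. For large $\ell_0$, fewer than $\ell/4$ values are forbidden, so a choice exists.

In the resulting partition, at most $2^{d-1}$ boxes share a value of $|\mathbf b|$. Hence (3.3) holds with $K=2^{d-1}$, and $\Phi$ is greedy.

IV. *The inclusion $E\subset\mathcal A(\Phi)$.* For $s>0$ put $Q^*:=Q$. In both cases, every $\mathbf x\in Q^*$ is within $\ell(Q)/2$ of $Q$. Therefore
$$\tfrac{15}{16}\ell(Q)\le\rho(\mathbf x)\le4\ell(Q),\qquad|\mathbf b(Q^*)|\le|\mathbf x|+(d+\tfrac12)\ell(Q)\le|\mathbf x|+2d\rho(\mathbf x).\tag{4.2}$$

Let $\mathbf a=\mathbf a(\mathbf r)\in E_k$. If $\mathbf j\le n\mathbf a$ coordinatewise, then $\rho(\mathbf j)\le C_k+(n-|\mathbf j|)/(4d)$. By (4.2), the boxes that contain these scales carry at most
$$2^{n+2dC_k}\sum_{\mathbf j\le n\mathbf a}2^{-(n-|\mathbf j|)/2}\ll2^n$$
elements of $\Phi$. Their span contains all wavelets of these scales. It therefore contains all trigonometric polynomials of degree at most $2^{na_i}/3$ in $x_i$, $i=1,\dots,d$.

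By Jackson's theorem (see [N, Chapter 5]), such polynomials approximate each $f\in H^{\mathbf r}_p$ in $L_p$ with error
$$\ll\sum_i2^{-na_ir_i}=d\,2^{-ng(\mathbf r)} .$$
Hence $\sigma_m(H^{\mathbf r}_p,\Phi)_p\ll m^{-g(\mathbf r)}$. Since $H^{\mathbf r}_\infty\subset H^{\mathbf r}_p$, we have $\mathbf a\in\mathcal A(\Phi)$.

V. *The inclusion $\mathcal A(\Phi)\subset E$.* Suppose that $\mathbf a\in\mathcal A(\Phi)\setminus E$. Let $\mathbf j_n:=\mathbf j(n,\mathbf a)$, and let $Q_n^*$ be the box containing $\mathbf j_n$, with top corner $\mathbf b_n$. The cones $\Gamma_k$ are closed and do not contain $\mathbf a$, and $C_k\to\infty$. Hence $\rho(\mathbf j_n)\to\infty$; this also holds for empty $E$. By (4.2), all sides of $Q_n^*$ tend to infinity.

By (2.7) and Lemma 2.1, there is $\eta>0$ such that, for every $n$, some $R\in\mathcal D_{\mathbf j_n}$ and some label $R'$ satisfy $\langle h_R,\chi_{R'}\rangle^2\ge\eta$. Here we used that $U$ is unitary and that the normalizing factors cancel in the product $\xi\zeta$. The label $R'$ must belong to $Q_n^*$, so (3.1) gives
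$$\eta\le\|h_R\|_\infty^2\|\chi_{R'}\|_1^2\le9^d\,2^{n-|\mathbf b_n|}.$$
Thus $\mathbf b_n\ge\mathbf j_n$ and $n\le|\mathbf b_n|<n+D$ for a fixed integer $D$.

It follows that $Q_n^*$ and $Q^*_{n+D}$ are different boxes whose top corners stay at a bounded distance. Since their sides tend to infinity, they intersect for large $n$. This contradiction proves Theorem 2, and with it Theorem 1. $\square$

## 5. Proof of Theorem 3

*Proof of* (a). For a finite expansion $f$ in $\Psi$ or $\Psi^d$, let $|f|_p$ be the $\ell_p$ norm of its coefficients. Put
$$\lambda(f):=\|f\|_p/|f|_p\quad(p>2),\qquad\lambda(f):=|f|_p/\|f\|_p\quad(p<2).$$
If $f\neq0$ has at most $N$ terms in $\Psi^d$, $N\ge2$, then
$$\lambda(f)\ll\mu(N,\Psi^d)(\log N)^\kappa.\tag{5.1}$$

This is a variant of [KPT, Lemmas 2.2 and 2.3]. To prove it, normalize the largest coefficient to have modulus 1. Group the coefficients $c$ according to $2^{-\nu-1}<|c|\le2^{-\nu}$, $0\le\nu\le\log N$. The remaining coefficients have $\ell_1$ norm at most 1. By (2.3), on each group the norms $\|\cdot\|_p$ and $|\cdot|_p$ agree up to a factor $C\mu(N,\Psi^d)$. Now (2.2) and Hölder's inequality over $\nu$ give (5.1).

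Fix $m$. Put $D:=\lceil C_0\omega(m)\rceil$ with a large constant $C_0\geq2$, and $K:=\lfloor(\log m)/D\rfloor-1$. The assertion is trivial if $K<1$. For $i=1,\dots,K$ we construct functions $f_i$ and disjoint index sets $A_i$ with
$$|A_i|\le m_i:=2^{(i+1)D-2}\le m .$$

Suppose that $A_1,\dots,A_{i-1}$ are chosen. Their union has at most $2^{iD-1}$ elements. Consider the functions
$$\sum_{|I|=2^{-iD}}c_I|I|^{1/2}w_I,\qquad|c_I|\le1,$$
whose $\Psi$-coefficients vanish on this union. Let $f_i$ be an extreme point of this convex set. At least half of its $c_I$ equal $\pm1$. Hence $\|f_i\|_p\asymp\|f_i\|_2\asymp1$ and $\|f_i\|_\infty\ll1$.

Bernstein's inequality gives $c2^{-iDr}f_i\in H^r_\infty$, so
$$\sigma_{m_i}(f_i,\Psi)_p\ll2^{\omega(m)-Dr}.$$
By unconditionality, this error is attained up to a constant by a coordinate projection $g_i:=P_{A_i}f_i$ with $|A_i|\le m_i$. We may take $A_i$ disjoint from the earlier sets, since the coefficients of $f_i$ vanish there. For large $C_0$ we get $\|g_i\|_p\asymp1$, and also $\|g_i\|_2\gg1$ if $p>2$.

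Let $F:=\sum g_i$. If $p>2$, then (2.2) gives $|g_i|_p\ll1$ and
$$\|F\|_p\gg\Big\|\Big(\sum g_i^2\Big)^{1/2}\Big\|_2\gg K^{1/2}.$$
If $p<2$, then (2.2) gives $|g_i|_p\gg1$. In this case, by the orthogonality of the $f_l$,
$$\|F\|_p=\Big\|\mathbb E\sum_i\epsilon_iP_{A_i}\Big(\sum_l\epsilon_lf_l\Big)\Big\|_p\ll\mathbb E\Big\|\sum_l\epsilon_lf_l\Big\|_2\le K^{1/2}.$$
In both cases $\lambda(F)\gg K^\kappa$.

The function $F(x_1)\cdots F(x_d)$ has at most $m^d$ terms, and its ratio $\lambda$ equals $\lambda(F)^d$. Since $K\asymp(\log m)/\omega(m)$, part (a) follows from (5.1). $\square$

*Proof of* (b). Put $\alpha:=1-1/d$. Let $G(j)$ be the least power of two that is at least $\max(1,\varepsilon(j+1)^\alpha/4)$.

We define a tree of dyadic intervals, called *nodes*, with root $[0,1)$. Cut a node $I$ of level $j$ into $G(j)$ equal parts. Then cut the $\nu$th part into intervals of level $j+G(j)+\nu$, for $\nu=1,\dots,G(j)$. These intervals are the children of $I$.

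Each node, with the partition into its children, is a cell. These cells form a complete family, because $h_{I'}$ belongs to the cell of the smallest node containing $I'$. Let $\Psi$ be the corresponding univariate basis. Then $\Psi^d$ is the basis given by the products of these cells, and its labels are products of nodes.

The cells of the nodes of level less than $j$ span all Haar functions of level less than $j$. Their total dimension is at most $2^{j+2G(j)}$. For large $m$ take $j=n-2G(n)$, where $n=\lfloor\log m\rfloor$. Jackson's theorem gives
$$\sigma_m(H^r_p,\Psi)_p\ll2^{-jr}\ll m^{-r}2^{\varepsilon r(\log m)^\alpha}.$$

It remains to prove (3.3) with bounded $K$. For a node $I$ of level $j$, let $\pi_I(l)$ be the proportion of $I$ covered by nodes of level $l$. Along any branch of the tree, a level $l$ is followed by a gap larger than $G(l)$. Hence, for $u\ge0$ and $T\ge1$,
$$\sum_{u\le l\le u+T}\pi_I(l)\ll\min\big(1+T(u+1)^{-\alpha},\ T^{1/d}\big).\tag{5.2}$$
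The second bound follows from the first by treating $l>T$ separately and splitting $l\le T$ dyadically.

We also have
$$\pi_I(l)\ll l^{-\alpha},\qquad l>j.\tag{5.3}$$
Indeed, choose $x$ uniformly in $I$, and let $j=j_0<j_1<\cdots$ be the levels of the successive nodes containing $x$. Given the past, $j_{\nu+1}-j_\nu$ is uniform on the integers in $(G(j_\nu),2G(j_\nu)]$. The condition $G(j_\nu)<l-j_\nu\le2G(j_\nu)$ holds for at most one $\nu$. When it holds, $G(j_\nu)\gg l^\alpha$, and the next level equals $l$ with conditional probability $1/G(j_\nu)$. This proves (5.3).

Let $R=\prod I_i$ be a label of scale $\mathbf j$, and let $n=|\mathbf j|$. The sum in (3.3), divided by $|R|$, is at most
$$\sum_{|\mathbf l|=n}\ \prod_{i=1}^d\pi_{I_i}(l_i).\tag{5.4}$$
The term $\mathbf l=\mathbf j$ equals 1. For any other term, choose $i$ with $l_i>j_i$ and with $l_i$ as large as possible. Let $T\le n$ be the power of two with $T\le l_i<2T$. Since $|\mathbf l|=|\mathbf j|$, we have $\|\mathbf l-\mathbf j\|\le2dT$.

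Fix $i$ and $T$. The coordinate $l_i$ is determined by the others. Apply (5.3) to this coordinate and (5.2) to the rest. The contribution to (5.4) is $\ll T^{-\alpha}T^{(d-1)/d}=1$. This suffices for the boundedly many $T>n/(4d^2)$.

If $T\le n/(4d^2)$, choose $k$ with $j_k\ge n/d$. Then $k\ne i$ and $l_k\ge n/(2d)$. Using the first bound of (5.2) for the coordinate $k$, we improve the estimate to
$$T^{-\alpha}\,T^{(d-2)/d}\,(1+Tn^{-\alpha})=T^{-1/d}+(T/n)^\alpha .$$
The sum of these quantities over dyadic $T\in[1,n]$ is bounded. Thus (5.4) is bounded uniformly in $R$, and $\Psi^d$ is greedy by Lemmas 3.1 and 3.2. $\square$

## References

[CKT] P.G. Casazza, N.J. Kalton, L. Tzafriri, *Uniqueness of unconditional and symmetric structures in finite dimensional spaces*, Illinois J. Math. **34** (1990), 793–836.

[DGHKT] S. Dilworth, G. Garrigós, E. Hernández, D. Kutzarova, V. Temlyakov, *Lebesgue-type inequalities in greedy approximation*, arXiv:1909.13536.

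[F] J.M. Fraser, *Assouad Dimension and Fractal Geometry*, Cambridge University Press, 2020.

[FJ] M. Frazier, B. Jawerth, *A discrete transform and decompositions of distribution spaces*, J. Funct. Anal. **93** (1990), 34–170.

[FS] C. Fefferman, E.M. Stein, *Some maximal inequalities*, Amer. J. Math. **93** (1971), 107–115.

[K] A. Kamont, *General Haar systems and greedy approximation*, Studia Math. **145** (2001), 165–184.

[Ka] B.S. Kashin, *Approximation properties of complete orthonormal systems*, Trudy Mat. Inst. Steklov. **172** (1985), 187–191.

[KP] M.I. Kadec, A. Pełczyński, *Bases, lacunary sequences and complemented subspaces in the spaces $L_p$*, Studia Math. **21** (1962), 161–176.

[KPT] G. Kerkyacharian, D. Picard, V.N. Temlyakov, *Some inequalities for the tensor product of greedy bases and weight-greedy bases*, IMI Preprint 2005:15, University of South Carolina.

[KT] S.V. Konyagin, V.N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

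[LT] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces I, II*, Springer, 1977, 1979.

[M] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[N] S.M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

[SUV] M. Schäfer, T. Ullrich, B. Vedel, *Hyperbolic wavelet analysis of classical isotropic and anisotropic Besov-Sobolev spaces*, arXiv:1912.08034.

[T] V.N. Temlyakov, *Universal bases and greedy algorithms for anisotropic function classes*, Constr. Approx. **18** (2002), 529–550.

[W1] P. Wojtaszczyk, *Greedy algorithm for general biorthogonal systems*, J. Approx. Theory **107** (2000), 293–314.

[W2] P. Wojtaszczyk, *A Mathematical Introduction to Wavelets*, Cambridge University Press, 1997.
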